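# Neural Networks and Łukasiewicz Logic: A Proof by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Castro and Trillas that a feedforward network with one hidden layer is, over a bounded set, a linear combination of Łukasiewicz propositions. The usual recursion on truncated sums is replaced by one operation: removing from a positive term and a negative term their common part.

**Keywords.** Feedforward Networks, Łukasiewicz Logic, Squashing functions, Truncated linear functions.

## 1 Introduction

Feedforward networks are universal approximators [5], but this does not say how a given network should be read. Castro and Trillas [1] gave a reading in Łukasiewicz logic. Our purpose is to simplify the proof of their result.

A network with $n$ inputs, one hidden layer of $k$ nodes and a linear output node computes

$$f(x)=\sum_{j=1}^k\beta_j\,\psi(\ell_j(x)),\qquad \ell_j(x)=b_j+\sum_{i=1}^n w_i^jx_i. \tag{I}$$

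The weights and biases are arbitrary real numbers. The squashing function $\psi:\mathbb R\to[0,1]$ is non-decreasing, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. The basic case is the ramp $\phi(z)=\min\{1,\max\{0,z\}\}$.

The theorem of [1] states that, over any bounded set $\mathbb K\subseteq\mathbb R^n$,

$$f(x)=\sum_{j=1}^k\beta_j\,\psi\big(P_j(t_j(x))\big), \tag{II}$$

where

1) each $P_j$ is a Łukasiewicz proposition in $n+1$ variables;

2) each $t_j$ sends $\mathbb K$ into $[0,1]^{n+1}$ and has the form

$$t_j(x)=\big(\alpha_1^j(x_1+M_1),\dots,\alpha_n^j(x_n+M_n),\alpha_{n+1}^j\big),\qquad \alpha_i^j\in[-1,1]. \tag{III}$$

The difficulty is that the connectives truncate every partial sum, whereas a node truncates only the total. The standard solution removes one summand $a\in[0,1]$ at a time, using

$$\phi(z+a)=(\phi(z)\oplus a)\otimes\phi(z+1), \tag{IV}$$

where $\oplus$ and $\otimes$ are the Łukasiewicz operations recalled below. This identity is verified by cases, and then drives an induction that uses its hypothesis twice at each step. The method belongs to the proof of McNaughton's theorem [6], as given by Rose and Rosser [10] and Mundici [7]. It is used, with small variations, in [1], in [3] for real coefficients, and in [11] for deep networks.

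A second line of work shrinks the values so that partial sums are not truncated. Preto and Finger [8,9] do this for rational weights, using auxiliary variables and satisfiability constraints. Heiman, Kuusisto and Turunen [4] use scaling in logics with rational truth constants. These results are not stated in the form (II), but Remark 2 shows how to adapt the construction of [8].

Our proof rests on a different observation. If $\min\{u,v\}$ is subtracted from two truth values $u$ and $v$, their difference is preserved and one of them becomes zero. The logic can express this subtraction. As a result:

- a) The identity (IV), its case analysis and the branching induction are not needed.
- b) Partial sums may be arbitrarily large, and no estimate of them is needed.
- c) The theorem is obtained in full, with real weights, one proposition per hidden node, the original $\beta_j$, shifts common to all nodes, and all arguments in $[0,1]$. No outside result is used.

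Section 2 contains the proof. Section 3 proves the converse, for completeness. Section 4 compares the argument with earlier ones and records the origin of its ingredients.

## 2 Hidden nodes are propositions

We use the notation of [1].

**Definition.** The set $\mathbb P_m$ of *propositions* consists of the formulas built from $p_1,\dots,p_m$ with $\vee$, $\wedge$ and $\neg$. The *truth function* $[0,1]^m\to[0,1]$ of a proposition, denoted by the same letter, is obtained by reading $p_i$ as the $i$-th coordinate and the three connectives as

$$a\oplus b=\min\{1,a+b\},\qquad a\otimes b=\max\{0,a+b-1\},\qquad a^c=1-a.$$

The constants $0$ and $1$ are the truth functions of $p_1\wedge\neg p_1$ and $p_1\vee\neg p_1$. For numbers in $[0,1]$ the definition gives

$$a\otimes b^c=a-\min\{a,b\},\qquad a_1\oplus\dots\oplus a_r=\min\{1,a_1+\dots+a_r\}.$$

**Lemma 1.** *If $g$ is a linear combination with integer coefficients of truth functions on $[0,1]^m$, then $\phi\circ g$ is a truth function.*

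**Proof.** Repeating terms, and using $0$ if a list would be empty, write

$$g=u_1+\dots+u_r-v_1-\dots-v_s$$

with truth functions $u_i$ and $v_j$. Go once through the pairs $(i,j)$, in any order, and each time replace the current pair

$$(u_i,\ v_j)\qquad\text{by}\qquad(u_i\otimes v_j^c,\ \ v_j\otimes u_i^c).$$

The new terms are truth functions, obtained by subtracting $\min\{u_i,v_j\}$ from both old ones. Hence $g$ is unchanged, and now $\min\{u_i,v_j\}=0$ everywhere. This equality persists, because terms never increase and never become negative.

We claim that at the end

$$\phi\circ g=u_1\oplus\dots\oplus u_r.$$

At a point where some $v_j$ is positive, every $u_i$ vanishes, so both sides are $0$. At any other point $g=u_1+\dots+u_r$, so both sides are $\min\{1,g\}$. ■

**Theorem 1.** *Let $\mathbb K\subseteq\mathbb R^n$ be bounded and let $\ell_1,\dots,\ell_k$ be as in (I). There are $P_1,\dots,P_k\in\mathbb P_{n+1}$ and maps $t_j:\mathbb K\to[0,1]^{n+1}$ of the form (III), with $M_1,\dots,M_n$ depending only on $\mathbb K$, such that $\phi\circ\ell_j=P_j\circ t_j$ on $\mathbb K$. In particular, the network (I) with squashing function $\phi$ computes*

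$$f(x)=\sum_{j=1}^k\beta_jP_j\big(\alpha_1^j(x_1+M_1),\dots,\alpha_n^j(x_n+M_n),\alpha_{n+1}^j\big)\qquad\text{for all }x\in\mathbb K.$$

**Proof.** Choose $M\ge1$ with $\mathbb K\subseteq[-M,M]^n$, and let every $M_i$ be $M$. Fix $j$ and omit it from the notation. Put

$$y=(x_1+M,\dots,x_n+M,1),\qquad w_{n+1}=b-M\sum_{i=1}^nw_i.$$

Take a positive integer $N\ge2M\max_{i\le n+1}|w_i|$ and let $\alpha_i=|w_i|/N\in[0,1]$. For $x\in\mathbb K$ we have $0\le y_i\le2M$, so the coordinates $\alpha_iy_i$ of $t(x)$ lie in $[0,1]$. Moreover,

$$\ell(x)=\sum_{i=1}^{n+1}w_iy_i=g(t(x)),\qquad\text{where }g=\sum_{i=1}^{n+1}N\operatorname{sgn}(w_i)\,p_i.$$

By Lemma 1, $\phi\circ g$ is the truth function of some $P\in\mathbb P_{n+1}$. ■

The other squashing functions are treated as in [1].

**Theorem 2.** *Let $\psi$ be a squashing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With the $P_j$ and $t_j$ of Theorem 1, the network (I) satisfies (II) over $\mathbb K$. The same holds if each hidden node has its own function $\psi_j$ of this kind.*

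**Proof.** The ramp fixes $[0,1]$, and sends each of the two half-lines on which $\psi$ is constant to its endpoint. Thus $\psi=\psi\circ\phi$, and $\psi(\ell_j(x))=\psi(P_j(t_j(x)))$ for $x\in\mathbb K$. This applies to each node separately. Multiply by $\beta_j$ and add. ■

This completes the proof of the main theorem. The rest of the section illustrates it.

**Remark 1.** The proof of Theorem 1 uses only two properties of $t$: it sends $\mathbb K$ into the unit cube, and $\ell$ is an integer combination of its coordinates. Any map with these properties may be prescribed in advance.

**Example.** Consider the node $\phi\big(\tfrac34x_1+\tfrac34x_2-\tfrac34x_3\big)$ over $\mathbb K=[0,1]^3$. We may take $t(x)=\big(\tfrac34x_1,\tfrac34x_2,\tfrac34x_3,0\big)$ and $g=p_1+p_2-p_3$. Cancelling $p_1$ against $p_3$ leaves $p_1\wedge\neg p_3$ and $p_3\wedge\neg p_1$. Cancelling $p_2$ against the latter, and joining the positive terms, gives

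$$P=(p_1\wedge\neg p_3)\vee\big(p_2\wedge\neg(p_3\wedge\neg p_1)\big).$$

**Remark 2.** If the inputs are shrunk further, a single cancellation is enough. In the proof of Theorem 1, take $N\ge2M\sum_{i\le n+1}|w_i|$, so that the coordinates of $t(x)$ add up to at most $1$. Let $U$ be the disjunction of the $p_i$ with $w_i>0$, and $V$ that of the $p_i$ with $w_i<0$, an empty disjunction being $0$. Neither sum is truncated at $t(x)$, so $U-V=\ell(x)/N$ there. Hence

$$P=\underbrace{(U\wedge\neg V)\vee\dots\vee(U\wedge\neg V)}_{N\text{ times}}$$

satisfies $P(t(x))=\min\{1,N\max\{0,\ell(x)/N\}\}=\phi(\ell(x))$.

This proves Theorem 1 again, with a closed formula. The idea of splitting by sign, scaling down and adding $N$ copies is that of Preto and Finger [8, Section 5.2]. We add only that $t$ can do the scaling, which removes their auxiliary variables and constraints and allows real weights.

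The formula depends on the extra shrinking. In the Example, at $x=(1,1,1)$, the proposition $(p_1\vee p_2)\wedge\neg p_3$ gives $1/4$, while the node gives $3/4$.

## 3 Propositions are computed by networks

The converse is the easy direction, and the argument is essentially that of [1]. As there, the network may have several hidden layers.

**Theorem 3.** *Let $P_1,\dots,P_k\in\mathbb P_{n+1}$, let $\beta_1,\dots,\beta_k\in\mathbb R$, and let $t_1,\dots,t_k$ be maps of the form (III) sending $\mathbb K$ into $[0,1]^{n+1}$. Some feedforward network with $\phi$ at its hidden nodes and a linear output node computes $\sum_j\beta_jP_j(t_j(x))$ for all $x\in\mathbb K$.*

**Proof.** Each coordinate of $t_j$ is an affine function with values in $[0,1]$ over $\mathbb K$. It is therefore unchanged by $\phi$, and one node computes it. For $a,b\in[0,1]$,

$$a\oplus b=\phi(a+b),\qquad a\otimes b=\phi(a+b-1),\qquad a^c=\phi(1-a).$$

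So one further node for each connective of $P_j$ yields $P_j\circ t_j$. If connections must join consecutive layers, values are carried forward by nodes $\phi(a)=a$. The output node adds the results with weights $\beta_j$. ■

## 4 Discussion and Final Remarks

In [1], Theorem 1 is reached through four lemmas: a variant of (IV) checked in four cases, an induction on a sum and its opposite, a replication of variables, and a translation of the domain. Here the first two are replaced by one pass of cancellations, whose correctness comes from subtracting the same quantity from both terms of a difference. The last two remain as the change of variables in Theorem 1, which follows [1].

The comparison with [7,10] is similar. Taking $g=m_0+m_1p_1+\dots+m_np_n$ with integers $m_i$, Lemma 1 gives the Rose–Rosser lemma that truncated integer affine functions are truth functions. Thus (IV) can also be removed from that step of McNaughton's theorem.

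The adaptation of [8] in Remark 2 is about as short as Lemma 1. What Lemma 1 gains over it is that no smallness condition is needed. It holds on the whole cube and for every scale allowed by Remark 1. Our claim of simplicity concerns the proof, and we do not claim that cancellation produces shorter formulas.

The ingredients are classical. The equation $\min\{a\otimes b^c,\,b\otimes a^c\}=0$ is a basic law of MV-algebras [2]. Cancelling two lists pair by pair is the procedure behind the Riesz refinement property and the north-west corner rule for transportation problems. A related replacement, $(a,b)\mapsto(a\oplus b,\,a\otimes b)$, preserves sums rather than differences and underlies Mundici's good sequences [2, Chapter 2]. Our contribution is the use of pairwise cancellation to prove Lemma 1, and through it the representation theorem. We have not seen this argument elsewhere.
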